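# Uniform Error Bounds for Aggregated Gaussian Processes from a Single Random Test Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model can certify a controller only if its error is bounded on the whole state space. Lederer et al. (2021) give such a bound for aggregations of local Gaussian processes. Their proof imports a uniform bound for exact regression, which in turn rests on a grid and a count of its points. We prove the aggregated bound directly, by applying the Gaussian tail estimate to one random model at one random point. Two counterexamples show that the constant in the published statement needs correction. Our theorem contains every case that the published proof establishes. It also validates that proof's closed-form constant on all compact domains whenever the resolution is at most 1/32 of the width of the domain.

## 1. Introduction

Controllers that learn during operation need fast models with reliable error estimates. Exact Gaussian process (GP) regression supplies the estimates, but slows down as data accumulate. The LoG-GP method of Lederer et al. (2021) therefore distributes the data over small local models and averages their predictions. Its safety guarantee is their Theorem 3.3, a uniform bound on the error of this average. We take it as the main theorem of their paper.

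The existing proof has several layers. A pointwise Gaussian estimate is extended to a finite grid (Srinivas et al., 2012) and then, by continuity, to a uniform bound for one model (Lederer et al., 2019). The grid points are counted, and a second union bound combines the models. The most compact treatment of the single-model part that we know (Lederer et al., 2023, Section III-A) follows the same route.

Our contribution is a proof that needs neither a grid nor a uniform theorem for a single model. If the aggregated bound fails anywhere, some local model leaves its pointwise confidence interval on an entire ball, and a random test point detects this. The principle that a large value forces a large exceptional set is due to Salem & Zygmund (1954). Beyond elementary probability, we use only the volume of a ball and Stirling's inequality, both to evaluate the constant.

Section 2 fixes the setting. Section 3 explains the argument and states the results, and Section 4 compares them with the published ones. Complete proofs are in Appendix B.

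## 2. Problem Set-up and Objective

Let $\mathbb X\subset\mathbb R^d$ be compact, with width $r=\max_{x,x'\in\mathbb X}\|x-x'\|_\infty>0$. Norms without a subscript are Euclidean. We work under the two assumptions of Lederer et al. (2021), of which the first describes the data.

**Assumption 2.1.** *The function $f$ has law $\mathcal{GP}(0,k)$. The targets are $y^{(i)}=f(x^{(i)})+\epsilon^{(i)}$, $i=1,\dots,N$, where the $\epsilon^{(i)}\sim\mathcal N(0,\sigma_n^2)$, $\sigma_n^2>0$, are independent of each other and of $f$.*

A finite set $\mathbb M$ indexes the local models. Model $m$ holds a subset of the data, with target vector $y_m$, kernel matrix $K_m$ and kernel vector $k_m(x)$. Writing $A_m=K_m+\sigma_n^2I$, its mean and variance are

$$\mu_m(x)=k_m(x)^TA_m^{-1}y_m,\qquad \sigma_m^2(x)=k(x,x)-k_m(x)^TA_m^{-1}k_m(x).$$

The inputs and their allocation to the models are regarded as given. If they are random but independent of $f$ and the noise, as for a LoG-GP tree grown from exogenous inputs, we condition on them. The second assumption describes the aggregation.

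**Assumption 2.2.** *The prediction is $\tilde\mu(x)=\sum_{m\in\mathbb M}w_m(x)\mu_m(x)$, where $w_m(x)\ge0$ and $\sum_{m\in\mathbb M}w_m(x)=1$.*

The weights may be discontinuous and may depend on the data. Mixtures and generalized products of experts are both included.

As in the original theorem, $L_f$, $L_{\mu_m}$ and $L_{\sigma_m}$ denote Lipschitz constants of $f$, $\mu_m$ and $\sigma_m$ on $\mathbb X$. They may be random variables that depend on the sample. For a resolution $\tau>0$ and a scaling factor $\beta\ge0$, set

$$\eta(\tau,x)=\sqrt\beta\sum_{m\in\mathbb M}w_m(x)\sigma_m(x)+\sum_{m\in\mathbb M}w_m(x)\left(L_{\mu_m}+\sqrt\beta L_{\sigma_m}\right)\tau+L_f\tau .$$

Given $\delta\in(0,1)$, we seek $\beta$ such that

$$|f(x)-\tilde\mu(x)|\le\eta(\tau,x)\qquad\text{for all }x\in\mathbb X \tag{1}$$

holds on an event of probability at least $1-\delta$.

## 3. Error Bounds from a Random Test Point

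Section 3.1 reduces (1) to a single Gaussian tail probability. Section 3.2 turns this reduction into explicit values of $\beta$.

### 3.1. Detecting a Violation

The amount by which model $m$ exceeds its pointwise confidence interval, and a Lipschitz constant for this amount, are

$$g_m=|f-\mu_m|-\sqrt\beta\,\sigma_m,\qquad L_m=L_f+L_{\mu_m}+\sqrt\beta L_{\sigma_m}. \tag{2}$$

A violation of (1) at $x$ forces $g_m(x)>L_m\tau$ for some $m$, so $g_m$ is positive within distance $\tau$ of $x$. At a point chosen independently of the data, however, $g_m$ is positive with probability at most

$$T(\beta)=P\left(|G|>\sqrt\beta\right),\qquad G\sim\mathcal N(0,1).$$

Comparing these two facts gives the following lemma.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that a random point $z\in\mathbb X$ satisfies $P(\|z-x\|\le\tau)\ge p>0$ for every $x\in\mathbb X$. Then (1) holds outside an event of probability at most $|\mathbb M|\,T(\beta)/p$.*

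The models need not be independent and may share data. The domain enters only through $p$.

### 3.2. Regression Error Bound

To obtain a test point on an arbitrary compact set, we draw uniformly from a surrounding cube and move to the nearest point of $\mathbb X$. This gives choice (a) below. Choice (b) shows that nothing provided by a grid is lost. It uses the smallest number $C(\tau,\mathbb X)$ of closed balls of radius $\tau$, centered in $\mathbb X$, that cover $\mathbb X$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$ and $\tau>0$. Choose either*

*(a) $Q=\left(\dfrac{r\sqrt d}{2\rho}\right)^d$ with $\rho=\min\{\tau,r/32\}$, or*

*(b) any real number $Q\ge C(\tau,\mathbb X)$.*

*Then (1) holds with probability at least $1-\delta$ for $\beta=2\log(|\mathbb M|Q/\delta)$.*

For $\tau\le r/32$, choice (a) reads

$$\beta=2\log\left(d^{d/2}r^d|\mathbb M|\right)-2\log\left(\delta\,2^d\tau^d\right). \tag{3}$$

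This is exactly the constant in the proof of Lederer et al. (2021), namely their equation (34) with $\tilde\delta=\delta/|\mathbb M|$. Small $\tau$ is the intended regime, and their control simulation uses $\tau=10^{-10}$.

## 4. Comparison to the Published Result

### 4.1. Strength of the Statement

The published statement allows every $\tau>0$, and its equation (15) omits the factor 2 before the second logarithm in (3). Neither feature can be kept.

**Proposition 4.1.** *The guarantee that (1) holds with probability at least $1-\delta$ is false in general*

*(i) if the second factor 2 in (3) is omitted, even for $\tau\le r/32$;*

*(ii) if (3) is used for all $\tau>0$.*

The published proof reaches (3) by replacing the covering number in Lederer et al. (2019) with $(r\sqrt d/(2\tau))^d$. This is not always an upper bound. For example, covering $[0,1]$ with $\tau=1/33$ takes 17 balls, whereas the formula gives 16.5.

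Whenever the replacement is valid, choice (b) yields (3), however large $\tau$ is. Theorem 3.1 therefore contains everything the published argument establishes (see Remark B.1 for grids extending outside $\mathbb X$). Choice (a) adds all cases with $\tau\le r/32$ in which the replacement is invalid. If it is invalid and $\tau>r/32$, we prove the bound only with the larger constants of Theorem 3.1. There (3) can fail, and we do not determine exactly when.

### 4.2. Structure of the Proof

The earlier argument is also elementary once its citations are expanded, so the simplification lies in the number of stages. That argument proves a simultaneous bound on a grid, transfers $f$, $\mu_m$ and $\sigma_m$ separately to the domain, and then combines the resulting uniform bounds at an adjusted confidence level. Here the function (2) carries the whole continuity argument, and the one inequality (4) below replaces both union bounds and the single-model theorem. The grid count becomes a ratio of two volumes, which involves no rounding.

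If $z$ is uniform on a grid, as in choice (b), inequality (4) is an averaged form of the union bound. The proof of the closed-form constant in choice (a) uses no grid.

## 5. Conclusion

The uniform error bound for aggregated GPs follows from testing one random model at one random point. This gives a short, self-contained proof of the corrected safety guarantee for LoG-GPs. It also justifies their closed-form constant at fine resolutions on every compact domain.

## References

Kahane, J.-P. *Some Random Series of Functions*. Cambridge University Press, second edition, 1985.

Lederer, A., Umlauft, J., and Hirche, S. Uniform Error Bounds for Gaussian Process Regression with Application to Safe Control. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.01376.

Lederer, A., Ordóñez Conejo, A. J., Maier, K., Xiao, W., Umlauft, J., and Hirche, S. Gaussian Process-Based Real-Time Learning for Safety Critical Applications. In *Proceedings of the International Conference on Machine Learning*, PMLR 139, 2021.

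Lederer, A., Umlauft, J., and Hirche, S. Episodic Gaussian Process-Based Learning Control with Vanishing Tracking Errors. arXiv:2307.04415, 2023.

Liu, J. and Kok, S. Practical Global and Local Bounds in Gaussian Process Regression via Chaining. arXiv:2511.09144, 2025.

NIST. *Digital Library of Mathematical Functions* (DLMF), Section 5.6.

Salem, R. and Zygmund, A. Some Properties of Trigonometric Series Whose Terms Have Random Signs. *Acta Mathematica*, 91:245–301, 1954.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. W. Information-Theoretic Regret Bounds for Gaussian Process Optimization in the Bandit Setting. *IEEE Transactions on Information Theory*, 58(5):3250–3265, 2012.

Tuo, R. and Wang, W. Uncertainty Quantification for Bayesian Optimization. arXiv:2002.01569, 2020.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, H. Convergence Rates of GP-UCB with Estimated Covariance Parameters. arXiv:2612.01049, 2026.

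## A. Related Work

### A.1. Uniform Bounds for Gaussian Process Regression

The closest work is that of Lederer et al. (2019; 2021; 2023). The form of $\eta$, the use of Lipschitz continuity and the averaging over models are theirs. Their grid argument descends from Srinivas et al. (2012) and remains in use (Wang, 2026). Other approaches rely on concentration of the normalized error (Tuo & Wang, 2020) or on chaining (Liu & Kok, 2025). These need more machinery and give bounds of a different form.

### A.2. Volume Arguments for Suprema

Salem & Zygmund (1954) bound a random trigonometric polynomial by observing that it stays large on an interval around its maximizer and then integrating; see also Kahane (1985, Chapter 6). Lemma 3.1 applies this idea to the indicator of $g_m(x)>0$, with the model index as an additional coordinate. The ratio of volumes in choice (a) is the one in the standard packing estimate (Vershynin, 2018, Section 4.2). We claim neither device as new. Our part is their use for this theorem and the observation that the prefactor of the Gaussian tail cancels the prefactor in Stirling's formula, which yields (3).

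## B. Proofs

### B.1. Detecting a Violation

**Proof of Lemma 3.1.** Fix $m$ and $x$, and put $a=A_m^{-1}k_m(x)$. The residual $f(x)-\mu_m(x)=f(x)-a^Ty_m$ is a centered Gaussian variable with variance

$$k(x,x)-2a^Tk_m(x)+a^TA_ma=\sigma_m^2(x).$$

Hence $P(g_m(x)>0)\le T(\beta)$, also when $\sigma_m(x)=0$.

Let $E$ be the event that $g_m(x)>L_m\tau$ for some $m\in\mathbb M$ and $x\in\mathbb X$. It is measurable because each $g_m$ is continuous. Outside $E$ the bound (1) holds, since Assumption 2.2 gives

$$|f(x)-\tilde\mu(x)|-\eta(\tau,x)\le\sum_{m\in\mathbb M}w_m(x)\left(g_m(x)-L_m\tau\right).$$

Draw $z$ and a uniform index $J\in\mathbb M$, independently of each other and of everything else. For any outcome in $E$, take a pair $(m,x)$ with $g_m(x)>L_m\tau$. With probability at least $p/|\mathbb M|$, we draw $J=m$ and $\|z-x\|\le\tau$. Then $g_J(z)>0$, because $g_m$ is $L_m$-Lipschitz. Therefore

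$$\frac{p}{|\mathbb M|}\,P(E)\;\le\;P\left(g_J(z)>0\right)\;\le\;T(\beta), \tag{4}$$

where the second inequality follows by conditioning on $(J,z)$. □

**Remark B.1.** If the process and the Lipschitz bounds are available on a set larger than $\mathbb X$, the same proof allows $z$ to take values there. The centers in choice (b) may then lie in that set too. Moreover, Assumption 2.1 is used only to obtain $P(g_m(x)>0)\le T(\beta)$. The proof thus also applies whenever $\mathcal N(\mu_m(x),\sigma_m^2(x))$ is the conditional law of $f(x)$ given the data of model $m$, which is the property on which the published proof relies.

### B.2. Regression Error Bound

**Proof of Theorem 3.1.** Since $|\mathbb M|Qe^{-\beta/2}=\delta$, by Lemma 3.1 it suffices to find a test point with $T(\beta)/p\le Qe^{-\beta/2}$. Dropping either term in the exponent of the integrand gives

$$T(\beta)=\sqrt{\frac2\pi}\,e^{-\beta/2}\int_0^\infty e^{-s^2/2-\sqrt\beta s}\,ds\;\le\; e^{-\beta/2}\min\left\{1,\sqrt{\frac{2}{\pi\beta}}\right\}. \tag{5}$$

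*(a)* The set $\mathbb X$ lies in a cube of side $r$. Draw $u$ uniformly from the concentric cube of side $r+\rho$, and let $z$ be the point of $\mathbb X$ nearest to $u$, with ties broken lexicographically. For every $x\in\mathbb X$ we have $\|z-x\|\le2\|u-x\|$, and the ball of radius $\rho/2$ about $x$ lies in the larger cube. As $\rho\le\tau$, we may take

$$p=\frac{\pi^{d/2}}{\Gamma(1+d/2)}\left(\frac{\rho}{2(r+\rho)}\right)^d .$$

Stirling's inequality states that $\Gamma(1+s)\le\sqrt{2\pi s}\,(s/e)^se^{1/(12s)}$ for $s>0$ (DLMF, 5.6.1). Using it with $s=d/2$ and $e^{1/6}<\sqrt2$, we obtain

$$p\;\ge\;\frac1{Q\sqrt{2\pi d}}\left(\frac{\sqrt{2\pi e}}{4(1+\rho/r)}\right)^d\;\ge\;\frac1{Q\sqrt{2\pi d}},$$

because $4(1+\rho/r)\le4.125<\sqrt{2\pi e}$. Finally, $Q\ge16^d$ implies $\beta\ge4d$, so (5) gives $T(\beta)\le e^{-\beta/2}/\sqrt{2\pi d}$. Hence $T(\beta)/p\le Qe^{-\beta/2}$.

*(b)* Draw $z$ uniformly from the centers of a smallest cover. Then we may take $p=1/Q$, and (5) gives $T(\beta)\le e^{-\beta/2}$. □

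### B.3. Necessity of the Corrections

**Proof of Proposition 4.1.** Take $\mathbb X=[0,1]$, $k\equiv1$, one model and one observation. Then $f$, $\mu_1$ and $\sigma_1$ are constant functions, with $\sigma_1^2=\sigma_n^2/(1+\sigma_n^2)>0$. All Lipschitz constants can be taken to be zero, so (1) fails with probability exactly $T(\beta)$.

*(i)* Without the second factor 2, we have $\beta=-\log(2\delta\tau)$. For $\tau=1/32$ and $\delta=16e^{-9}<0.002$, this gives $\beta=9$. But $T(9)>0.0026>\delta$.

*(ii)* For $\tau=1$ and $\delta=1/2$, equation (3) gives $\beta=0$. But $T(0)=1>\delta$. □
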